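# Counting Synthesis Queries with Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the number of synthesizer calls made by *distribution-guided inductive synthesis* (DIGITS). Drews, Albarghouthi, and D'Antoni used the Sauer–Shelah lemma to prove that this number is $O(m^{d+1})$ for $m$ samples and programs of VC dimension $d$. We make two contributions: (*i*) We give a short, self-contained proof, whose only tool is that $\varphi(0),\varphi(1)$ contain as many true statements as $\exists b.\,\varphi(b),\ \forall b.\,\varphi(b)$. (*ii*) We show that the bound it produces, $\sum_{j=1}^{d+1}\binom mj$, is the exact worst case.

## 1 Introduction

Many synthesis tasks come with a probabilistic requirement, such as fairness of a decision procedure or safety of a controller. DIGITS [1] handles such tasks by sampling inputs, asking a conventional synthesizer to realize labelings of the samples, and verifying the resulting programs. Although $m$ samples have $2^m$ labelings, Drews, Albarghouthi, and D'Antoni [5, Theorem 2] showed that DIGITS makes only $O(m^{d+1})$ synthesis queries when the programs have VC dimension $d$.

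Their proof expresses the number of queries through realizable dichotomies, passes to the growth function, and cites the Sauer–Shelah lemma [12,13,15]. The combinatorial work is inside that lemma, whose usual proofs repeatedly split or modify the class and check at each step what happens to the shattered sets.

Our starting point is that none of these checks is needed if labels are traded for quantifiers. Replacing a choice between $0$ and $1$ by a choice between $\exists$ and $\forall$ preserves the number of true statements, for any formula at all. VC dimension is then used once, to limit the number of universal quantifiers. The counting fact is known in combinatorics in the language of order shattering [3] (see Section 4), and we prove it in full. This paper makes the following contributions:

- We prove the query bound directly from the definitions, with no growth function, no derived classes of programs, and no recurrence to solve (Sections 3.1 and 3.2).
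- We show that the resulting bound is attained for all $m$ and $d$ (Section 3.3).

## 2 An Overview of DIGITS

In this section, we recall the parts of [5] on which the number of queries depends.

### 2.1 Program Model

Let $\mathcal P$ be a set of programs, each computing a function $\mathcal X\to\{0,1\}$. The synthesis problem supplies a functional specification $\hat P\in\mathcal P$. Given input–output examples, the *synthesis oracle* returns a program of $\mathcal P$ that satisfies them, or $\bot$ if there is none.

**Definition 1 (VC Dimension).** A set of inputs is *shattered* by $\mathcal P$ if each of its $\{0,1\}$-labelings is produced by some program in $\mathcal P$. The *VC dimension* of $\mathcal P$ is the largest size of a shattered set.

### 2.2 Trie-Based Search

DIGITS draws samples $x_1,x_2,\dots$ and grows a binary trie. The node $b_1\cdots b_k$ stands for the examples $x_1\mapsto b_1,\dots,x_k\mapsto b_k$. It holds either a program that satisfies them or $\bot$. The root holds $\hat P$.

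When $x_{k+1}$ is drawn, each node $\sigma$ of depth $k$ that holds a program $P$ receives two children:

- **Solution propagation.** The child $\sigma b$ with $b=P(x_{k+1})$ inherits $P$, without a query.
- **Synthesis query.** The other child holds the oracle's answer on its examples.

Nodes holding $\bot$ receive no children. As in the analysis of [5], propagation is used whenever it applies; querying both children would only double the count. The rest of the algorithm verifies and ranks the programs found, and makes no synthesis queries.

We count the queries made up to depth $m$. The samples may be arbitrary, with repetitions, and so may the oracle's choices among consistent programs.

## 3 The Cost of Trie-Based Search

We first prove a counting identity for Boolean formulas and then apply it to the trie. These two subsections contain the entire proof.

### 3.1 Models and Quantifier Prefixes

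**Definition 2 (True Prefix).** Let $R(b_1,\dots,b_k)$ be a statement about $k\ge0$ bits. A *model* of $R$ is a string in $\{0,1\}^k$ that satisfies it. A *true prefix* of $R$ is a string $Q_1\cdots Q_k\in\{\exists,\forall\}^k$ for which the sentence $Q_1b_1\cdots Q_kb_k.\ R(b_1,\dots,b_k)$ is true.

*Example 1.* The formula $b_2\Rightarrow b_1$ has three models: $00$, $10$, and $11$. It also has three true prefixes: $\exists\exists$, $\forall\exists$, and $\exists\forall$.

**Lemma 1.** *Every $R$ has exactly as many true prefixes as models.*

*Proof.* Write $[\,\cdot\,]\in\{0,1\}$ for truth value. Two numbers have the same sum as their maximum and minimum, so for any statement $\varphi$ about one bit,

$$[\varphi(0)]+[\varphi(1)]=[\exists b.\,\varphi(b)]+[\forall b.\,\varphi(b)].\tag{1}$$

Let $N_j$ count the strings $b_1\cdots b_j\,Q_{j+1}\cdots Q_k$, made of $j$ bits and then $k-j$ quantifiers, for which

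$$Q_{j+1}b_{j+1}\cdots Q_kb_k.\ R(b_1,\dots,b_k)$$

holds. For $1\le j\le k$, apply (1) to this formula as a statement about $b_j$, and sum over the other $k-1$ symbols of the string. This gives $N_j=N_{j-1}$. Hence $N_k$, the number of models, equals $N_0$, the number of true prefixes. ∎

### 3.2 The Polynomial Bound

A query is now charged to a model, models are traded for true prefixes, and a true prefix is described by at most $d+1$ indices.

**Theorem 1.** *If $\mathcal P$ has VC dimension $d$, then the number of synthesis queries that DIGITS makes up to depth $m$ is at most*

$$\sum_{j=1}^{d+1}\binom mj\ \le\ m^{d+1}.$$

*Proof.* For $0\le k<m$, let $R_k(b_1,\dots,b_k)$ say that some $P\in\mathcal P$ has $P(x_i)=b_i$ for all $i\le k$. Charge each query to the parent of the queried node. This parent holds a program, so it is a model of some $R_k$, and it is charged only once. By Lemma 1, it suffices to bound the total number of true prefixes of $R_0,\dots,R_{m-1}$.

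Take a true prefix of $R_k$, and let $U$ be the set of positions of its universal quantifiers. Reading the sentence from left to right, we may choose any bits we like at the positions in $U$, choose witnesses at the other positions, and arrive at a model of $R_k$. Thus every assignment of labels to $(x_i)_{i\in U}$ is produced by a program. These samples are therefore distinct and shattered, so $|U|\le d$.

The set $U\cup\{k+1\}$ determines the prefix: its largest element gives the length, and its other elements locate the universal quantifiers. It is a nonempty subset of $\{1,\dots,m\}$ with at most $d+1$ elements, and the stated sum counts these subsets. Each is the set of entries of some $(d+1)$-tuple, so there are at most $m^{d+1}$ of them. ∎

*Example 2.* Take the running example of [5], where programs test membership in an interval $[0,a]$ and $d=1$. Let $x_1=0.4$, $x_2=0.6$, and $m=3$. Then $R_0$ and $R_1$ always hold, and $R_2$ is the formula of Example 1. The six queries are counted as follows, with $\epsilon$ denoting the empty string.

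| $k$ | Nodes charged | True prefixes | Sets $U\cup\{k+1\}$ |
|---|---|---|---|
| 0 | $\epsilon$ | $\epsilon$ | $\{1\}$ |
| 1 | $0,\ 1$ | $\exists,\ \forall$ | $\{2\},\ \{1,2\}$ |
| 2 | $00,\ 10,\ 11$ | $\exists\exists,\ \forall\exists,\ \exists\forall$ | $\{3\},\ \{1,3\},\ \{2,3\}$ |

### 3.3 Tightness

The short proof loses nothing, even in the constants.

**Proposition 1.** *For all $d\ge0$ and $m\ge1$, there is a set of programs of VC dimension $d$ on which DIGITS makes exactly $\sum_{j=1}^{d+1}\binom mj$ queries to complete depth $m$, whenever the samples are distinct.*

*Proof.* Let $\mathcal X$ be infinite, and let $\mathcal P$ consist of the indicator functions of its subsets of size at most $d$. The VC dimension is $d$. The nodes holding programs are exactly the strings with at most $d$ ones, and each such string of length $k<m$ causes exactly one query. Map $b_1\cdots b_k$ to $\{i: b_i=1\}\cup\{k+1\}$. This is a bijection from these strings onto the nonempty subsets of $\{1,\dots,m\}$ of size at most $d+1$. ∎

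## 4 Related Work

**Analysis of DIGITS.** The algorithm is due to Albarghouthi, D'Antoni, and Drews [1]. The $O(m^{d+1})$ theorem is from [5], as is the observation that a node holding a program causes one query. We know of no other published proof of that theorem. The argument in [5] gives the explicit bound $m(em/d)^d$ for $m\ge d\ge1$. The sharp bound of Theorem 1 is not stated there, although it can also be obtained by summing the binomial form of the Sauer–Shelah lemma over the exact count in [5, Lemma 1].

**Proofs of the Sauer–Shelah Lemma.** To make the argument of [5] self-contained, one must add a proof of this lemma. There are four standard choices.

- The classical induction forms two derived classes, bounds their dimensions by $d$ and $d-1$, and solves a two-parameter recurrence. Walker [16] gives a version on binary trees.
- Pajor's induction [11] splits the class in two and builds shattered sets of the whole from those of the halves.
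- Shifting [2,7] modifies the class, checks that no step creates a shattered set, and shows that the process ends in a downward-closed family.
- Algebraic proofs [8,14], including recent ones [4,9], introduce a vector space and establish an independence or spanning property.

The first three also rest on identity (1), in the form $|A|+|B|=|A\cup B|+|A\cap B|$. The simplification here is that (1) is the *whole* of the repeated step. The quantifiers record each union and intersection, so no claim about dimension or shattering has to be carried from one step to the next. Applied to a single depth, our argument proves the Sauer–Shelah bound itself.

**Order Shattering and Quantifiers.** We do not claim Lemma 1 as a new fact. The closest work is that of Anstee, Rónyai, and Sali [3], who define *order-shattered* sets recursively, show that a family has exactly as many of them as it has members, and deduce the Sauer–Shelah lemma. Up to reversing the coordinates, these are the sets of universal positions of true prefixes. Felszeghy, Ráth, and Rónyai [6] describe the corresponding standard monomials by a two-player game. Moran [10] writes shattering with quantifiers and relates the union and intersection operators to shifting. We also recall the quantifier wording of Lemma 1 as folklore, though we have no source for it. Our contribution is to reduce the analysis of DIGITS to this wording, where the recursive definition is replaced by the ordinary meaning of a quantified sentence and one count covers all depths of the trie.

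## References

1. Albarghouthi, A., D'Antoni, L., Drews, S.: Repairing decision-making programs under uncertainty. In: CAV (2017)
2. Alon, N.: On the density of sets of vectors. Discrete Math. 46, 199–202 (1983)
3. Anstee, R.P., Rónyai, L., Sali, A.: Shattering news. Graphs Combin. 18, 59–73 (2002)
4. Chang, F., Fang, Y.: VC-dimension vs degree: an uncertainty principle for Boolean functions. arXiv:2510.13705 (2025)
5. Drews, S., Albarghouthi, A., D'Antoni, L.: Efficient synthesis with probabilistic constraints. In: CAV (2019). arXiv:1905.08364
6. Felszeghy, B., Ráth, B., Rónyai, L.: The lex game and some applications. J. Symbolic Comput. 41, 663–681 (2006)
7. Frankl, P.: On the trace of finite sets. J. Combin. Theory Ser. A 34, 41–45 (1983)
8. Frankl, P., Pach, J.: On the number of sets in a null $t$-design. European J. Combin. 4, 21–23 (1983)
9. Hanneke, S., Meng, Q., Moran, S., Shaeiri, A.: An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952 (2026)
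10. Moran, S.: Shattering extremal systems. Master's thesis, Saarland University (2012). arXiv:1211.2980
11. Pajor, A.: Sous-espaces $\ell_1^n$ des espaces de Banach. Hermann (1985)
12. Sauer, N.: On the density of families of sets. J. Combin. Theory Ser. A 13, 145–147 (1972)
13. Shelah, S.: A combinatorial problem; stability and order for models and theories in infinitary languages. Pacific J. Math. 41, 247–261 (1972)
14. Smolensky, R.: Well-known bound for the VC-dimension made easy. Comput. Complexity 6, 299–300 (1997)
15. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16, 264–280 (1971)
16. Walker, R.: Tree dimension and the Sauer–Shelah dichotomy. arXiv:2203.12211 (2022)
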